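# ONE UNRELIABLE LINK CAN ACCELERATE DUAL CONSENSUS ADMM BY A FACTOR PROPORTIONAL TO THE NUMBER OF LINKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The randomized dual consensus ADMM (DC-ADMM) method solves linearly coupled convex problems over networks whose agents and links fail at random, independently over time. We ask whether the method runs fastest when nothing fails. Under a local error bound with constant $\kappa$, the failure-free method can need order $\kappa^2$ iterations to halve its squared error. Consider any connected network with $N$ agents, $m\ge2(N-1)$ links and spectral gap $\lambda$. We show that letting one link, chosen from the graph alone, work with probability only $1/m$ reduces this count, near the solution set, to $\mathcal O(\kappa^2/m+m/\lambda)$. The algorithm is unchanged.

For systems of linear equations we show that the factor $m$ has the best possible order. On a fixed network, in fixed dimension and as $\kappa\to\infty$, one unreliable link multiplies the mean-square rate of every instance by nearly $(m-N+1)/2$ or more. No fixed failure probabilities gain more than $2m$ in this limit, and equal probabilities never help.

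***Index Terms*—** Distributed consensus optimization, ADMM, link failures, error bound, acceleration

## 1. INTRODUCTION

Many resource allocation and regression tasks ask $N$ networked agents to solve

$$(\mathsf P)\quad \min_{x_1,\dots,x_N}\ \sum_{i=1}^N\phi_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^N\mathbf E_ix_i=q\in\mathbb R^M,\tag{1}$$

where only agent $i$ knows the convex cost $\phi_i$ and the matrix $\mathbf E_i$. The DC-ADMM method [1] applies the alternating direction method of multipliers (ADMM) to a consensus form of the dual problem. Chang [2], building on [3], extended it to randomly ON/OFF agents and failing links. Each agent and link in that model has its own reliability. The experiments in [2] use equal reliabilities, and the iteration count is found to be roughly inversely proportional to the probability that a link is active.

Such methods are now understood as randomized block-coordinate fixed-point iterations, which converge almost surely [4–6]. They converge linearly under error bounds; the closest analysis is that of Latafat, Freris and Patrinos [7]. In our setting that type of argument gives $\mathcal O(\kappa^2/\beta_{\min})$ iterations per halving, where $\kappa$ is the error-bound constant and $\beta_{\min}$ is the smallest activation probability. This estimate is best when nothing fails, and the order $\kappa^2$ is then attained on linear problems [8]. For linear programs, Applegate et al. [9] remove the square from a related condition number by adding averaging and restarts.

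In this paper we keep the algorithm of [2] and ask *which failure probabilities make it fastest*. We prove a rate bound for arbitrary probabilities and every convex problem with a local error bound (Theorem 1). On networks with $m\ge2(N-1)$ links and for large $\kappa$, it shows that one very unreliable link improves the failure-free bound by a factor of order $m$. The estimate above predicts a loss by the same factor. For linear systems we obtain explicit constants and a converse of the same order (Theorem 2). Restarts still have the better bound when $\kappa\gg m$; our subject is the effect of the failures themselves.

## 2. NETWORK MODEL AND ASSUMPTIONS

The network is an undirected graph with $N\ge2$ agents and $m$ links. Agent $i$ has degree $d_i$.

**Assumption 1** **(a)** *The graph is connected.* **(b)** *The $\phi_i$ are proper, closed and convex,* (P) *has a primal-dual optimal pair with no duality gap, and the subproblems* (3) *below have solutions.* **(c)** *The sets of active links at different iterations are i.i.d., and link $e$ is active with probability $\beta_e>0$.*

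Links may be dependent within an iteration. In [2], $\beta_{ij}=\alpha_i\alpha_j(1-p_{ij})$, where $\alpha_i$ is the probability that agent $i$ is ON and $p_{ij}$ is the link failure probability.

Let $\mathbf L$ be the graph Laplacian, and let $\mathbf L_\beta$ be the Laplacian with weights $\beta_e$. With $S_j=\sum_e\beta_e^{-j}$, define

$$b=\max_e\frac1{\beta_e},\qquad U=\frac{S_1}m,\qquad \Gamma=\frac{S_2}{S_1},\qquad Q=\min\{Q':\mathbf L\preceq Q'\mathbf L_\beta\},\qquad\chi=\max\{U,Q\}.$$

All of these lie in $[1,b]$. We write $R_e$ for the effective resistance of link $e$. The Laplacian of that single link satisfies $\mathbf L_e\preceq R_e\mathbf L$, and Foster's identity states that $\sum_eR_e=N-1$ [10].

Let $\lambda\in(0,2]$ be the smallest nonzero eigenvalue of the normalized Laplacian, and put $\eta=\sqrt{2/\lambda}$. Euclidean norms are written $|\cdot|$. If vectors $a_1,\dots,a_N$ have degree-weighted mean $\bar a$, then

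$$\sum_{(i,j)}|a_i+a_j-2\bar a|^2=2\sum_id_i|a_i-\bar a|^2-\sum_{(i,j)}|a_i-a_j|^2\le(\eta^2-1)\sum_{(i,j)}|a_i-a_j|^2,\tag{2}$$

where each link is counted once.

Fix an orientation $e=(i,j)$ of every link. For a link vector $u=(u_e)$ with $u_e\in\mathbb R^M$, let $\operatorname{div}u(i)$ be the sum of $u_e$ over links leaving $i$ minus the sum over links entering $i$. We call $u$ *constant* if all $u_e$ are equal, and write $u^\circ$ for $u$ minus its mean over the links.

## 3. REVIEW OF RANDOMIZED DC-ADMM

Let $c>0$ be the penalty parameter. At each iteration of [2, Algorithm 2], every ON agent computes

$$x_i\in\arg\min_x\Big\{\phi_i(x)+\frac1{4cd_i}\Big|\mathbf E_ix-\frac qN-p_i+2c\sum_{e\ni i}t_e\Big|^2\Big\},\tag{3}$$

$$y_i=\frac1{2cd_i}\Big(\mathbf E_ix_i-\frac qN-p_i+2c\sum_{e\ni i}t_e\Big).\tag{4}$$

Each active link $e=(i,j)$ then sets $t_e=(y_i+y_j)/2$, adds $c(y_i-y_j)$ to $p_i$, and subtracts it from $p_j$. Initially $p_i=0$ and $t_e=(y_i^0+y_j^0)/2$.

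Write $p_i=2c\operatorname{div}w(i)$ and take $z=(t,w)$ as the state. We allow any initial state. Put $f_i(y)=\frac1{2c}\big(\phi_i^*(-\mathbf E_i^Ty)+y^Tq/N\big)$. As shown in [1, 2], steps (3)–(4) produce

$$y_i(z)=\arg\min_y\Big\{f_i(y)+\langle\operatorname{div}w(i),y\rangle+\frac12\sum_{e\ni i}|y-t_e|^2\Big\}.\tag{5}$$

Define the residual $g(z)=(g_t,g_w)$ by

$$g_{t,e}=t_e-\mu_e,\qquad g_{w,e}=\frac{y_j-y_i}2,\qquad\text{where }\mu_e=\frac{y_i+y_j}2 .$$

The method becomes

$$z^{k+1}=z^k-\Xi^kg^k,\qquad g^k=g(z^k),$$

where the diagonal 0–1 matrix $\Xi^k$ selects the active links. Its mean is $B=\operatorname{diag}(\beta_e)$.

The set $Z=g^{-1}(0)$ consists of the states with $t_e=y^\star$ for all $e$ and $-\operatorname{div}w(i)\in\partial f_i(y^\star)$ for all $i$. Such a $y^\star$ is dual optimal. The set $Z$ is nonempty by Assumption 1, and it is invariant under adding divergence-free vectors to $w$.

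**Lemma 1** **(a)** *$\langle g(z)-g(z'),z-z'\rangle\ge|g(z)-g(z')|^2$.*

**(b)** *There is a differentiable function $H(t,w)$, convex in $t$ and concave in $w$, with $g=(\nabla_tH,-\nabla_wH)$.*

**(c)** *$|\mu^\circ|\le\sqrt{\eta^2-1}\,|g_w|$ and $|t^\circ|\le\eta|g|$.*

*Proof.* By (5), the vector $v_i=\sum_{e\ni i}(t_e-y_i)-\operatorname{div}w(i)$ lies in $\partial f_i(y_i)$. Let $\Delta$ denote differences between two states. Substituting $y_i=\mu_e-g_{w,e}$ and $y_j=\mu_e+g_{w,e}$ gives

$$0\le\sum_i\langle\Delta v_i,\Delta y_i\rangle=2\big(\langle\Delta g,\Delta z\rangle-|\Delta g|^2\big).\tag{6}$$

For (b), let $H$ be half the sum of the optimal values in (5). It is a partial minimum of a function that is jointly convex in $(t,y)$ and affine in $w$. Its gradient follows by differentiating Moreau envelopes. The first bound in (c) is (2) with $a_i=y_i$. The second follows from $t=\mu+g_t$ and Cauchy–Schwarz. ∎

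In particular, $Z$ is closed and convex, and $|g(z)|\le\operatorname{dist}(z,Z)$.

**Assumption 2** *There are $\kappa\ge1$ and $r\in(0,\infty]$ such that $\operatorname{dist}(z,Z)\le\kappa|g(z)|$ whenever $\operatorname{dist}(z,Z)\le r$.*

This assumption does not involve the failure probabilities. It holds if the $\phi_i$ are piecewise linear-quadratic, as in linear programming, basis pursuit and LASSO. Indeed, $g$ is then piecewise affine, and the inverse of such a map is locally upper Lipschitz [11].

We measure the error by

$$V(z)=\min_{z^\star\in Z}\|z-z^\star\|_\beta^2,\qquad\langle u,v\rangle_\beta=\langle u,B^{-1}v\rangle .$$

Since $\operatorname{dist}^2\le V\le b\operatorname{dist}^2$, asymptotic rates are the same as for the squared Euclidean distance. Moreover, by (4), the primal points computed from $z$ satisfy $\sum_i\mathbf E_ix_i-q=-4c\sum_eg_{t,e}$. Their constraint violation is therefore at most $4c\sqrt{mV(z)}$.

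Let $\mathbb E_k$ denote expectation given $z^0,\dots,z^k$. For any $a$ determined by these states,

$$\mathbb E_k\|z^{k+1}-a\|_\beta^2=\|z^k-a\|_\beta^2-2\langle g^k,z^k-a\rangle+|g^k|^2.\tag{7}$$

This also holds separately for the $t$ and $w$ parts. With Lemma 1(a), it gives the familiar inequality [4, 5, 7]

$$\mathbb E_kV(z^{k+1})\le V(z^k)-|g^k|^2.\tag{8}$$

Combining (8) with $V\le b\kappa^2|g|^2$ gives the usual estimate of $\mathcal O(b\kappa^2)$ iterations per halving.

## 4. ACCELERATION BY UNRELIABLE LINKS

The intuition is as follows. On an ill-conditioned linear problem, the failure-free iterates spiral slowly around the solution, and $|g^k|$ is small because they move slowly. A rarely active link keeps an old value $t_e$, which lags behind the network. The lag enlarges $|g^k|$, and hence the decrease in (8), while slowing the motion only by a constant factor. Pulling iterates toward an occasionally refreshed reference point is a known remedy for cycling in games [12]. Here the failures supply the reference point.

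**Theorem 1** *Suppose that Assumptions 1 and 2 hold. Let*

$$K=\Big\lceil\frac{808\,(\chi\kappa+5b\eta)^2}{\Gamma}\Big\rceil=\mathcal O\Big(\frac{\chi^2\kappa^2+b^2/\lambda}{\Gamma}\Big).$$

*Put $r_0=r/(1+\eta)$, and let $\tau$ be the first $k$ with $V(z^k)>r_0^2$. Then*

$$\mathbb E\big[V(z^k)\mathbf 1_{\{k<\tau\}}\big]\le2^{-\lfloor k/K\rfloor}V(z^0),\qquad\mathbb P(\tau<\infty)\le V(z^0)/r_0^2.\tag{9}$$

*In particular, the mean-square bound is global if $r=\infty$. For every $r$ and every initial state, $\limsup_kV(z^k)^{1/k}\le2^{-1/K}$ almost surely.*

If all $\beta_e=\beta_0$, then $K=\mathcal O((\kappa^2+1/\lambda)/\beta_0)$, in agreement with the experiments in [2]. With unequal probabilities, $\Gamma$ can be large while $\chi$ stays bounded.

**Corollary 1** *Under the same assumptions, suppose that a set of $h\ge1$ links has Laplacian $\preceq\mathbf L/2$. Let $\beta_e=h/m$ on this set and $\beta_e=1$ elsewhere. Then*

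$$K=\mathcal O\Big(\frac{h\kappa^2}m+\frac m{h\lambda}\Big).$$

*If $m\ge2(N-1)$, a single link of least effective resistance is such a set, and $K=\mathcal O(\kappa^2/m+m/\lambda)$.*

*Proof.* We have $b=m/h$, $Q\le2$, $S_1\le2m$ and $S_2\ge mb$. Thus $\chi\le2$ and $\Gamma\ge b/2$. Foster's identity gives $\min_eR_e\le1/2$ when $m\ge2(N-1)$. ∎

These are upper bounds, and their constants are not optimized. To compare actual rates, consider *linear systems*, meaning (P) with all $\phi_i=0$. Then $g$ is affine, and Assumption 2 holds with $r=\infty$. We take $\kappa$ to be the smallest valid constant.

This constant does not depend on $c$, so tuning the penalty cannot improve it. It can be arbitrarily large on every graph. For example, take $M=2$, let $\mathbf E_1,\mathbf E_2$ be nearly parallel, linearly independent columns, and let the other $\mathbf E_i$ vanish.

Define

$$\epsilon_k(\beta)=\sup_{z^0\notin Z}\frac{\mathbb EV(z^k)}{V(z^0)},\qquad\rho(\beta)=\lim_k\epsilon_k^{1/k},\qquad T(\beta)=\min\{k:\epsilon_k\le\tfrac12\},$$

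and let $\mathsf{gain}(\beta)=(1-\rho(\beta))/(1-\rho(\mathbf 1))$ be the speed relative to the failure-free method.

**Theorem 2** *Consider linear systems under Assumption 1.*

**(a)** *Without failures, $\rho(\mathbf 1)=1-\kappa^{-2}$. If all $\beta_e=\beta_0$, then $\beta_0\le\mathsf{gain}(\beta)\le\beta_0(2-\beta_0)\le1$.*

**(b)** *Fix the graph, $M$ and $\beta$. As $\kappa\to\infty$, uniformly over the data,*

$$\frac{\Gamma+1}{2UQ}-o(1)\le\mathsf{gain}(\beta)\le2m+o(1).\tag{10}$$

*In particular, if the only unreliable link is a link $e$ of least effective resistance, then*

$$\mathsf{gain}(\beta)\ge\frac{m-N+1}{2(1+m\beta_e)^2}-o(1).\tag{11}$$

**(c)** *For every instance and every $\beta$, $\;T(\beta)\ge\max\{\kappa/4,\ \kappa^2/(64m)\}$.*

The failure-free formula in (a) is the known Douglas–Rachford rate for two subspaces [8]. Part (b) shows that acceleration occurs even on small networks. On the complete graph with ten agents, let one link work 1% of the time. Then $\Gamma=69.75$, $U=3.2$ and $Q\le1.25$, so the gain exceeds $8.8$ on every sufficiently ill-conditioned system.

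**Remark 1 (Best achievable halving time).** For linear systems, Corollary 1 and part (c) give $\min_\beta T(\beta)=\Theta(\kappa^2/m)$ whenever $m\ge2(N-1)$ and $\kappa\ge m/\sqrt\lambda$. On complete graphs with $N\ge4$ they give, for all $\kappa\ge7$,

$$\min_\beta T(\beta)=\Theta(\kappa+\kappa^2/m).$$

To see this, take $\lfloor N/4\rfloor$ disjoint maximum matchings. Their union has at least $m/7$ links and Laplacian $\preceq\mathbf L/2$. Use $h=\lceil m/\kappa\rceil$ of these links, and note that $\lambda>1$.

**Remark 2 (Linear programs).** Let each $\phi_i$ be a linear cost restricted to $x_i\ge0$, and suppose that the primal and dual solutions are unique. Then $Z$ is affine, and (5) is a projection onto a polyhedron. The columns in the support of $x^\star$ are linearly independent, and strict complementarity holds. Hence, near $Z$, each projection has a fixed active set.

Thus $g$ is affine near $Z$, with the same linear part as for the linear system formed by the support columns (compare [13]). Let $\kappa$ be the constant of that system. From almost every state near $Z$, the failure-free method has asymptotic factor exactly $1-\kappa^{-2}$. If $m\ge2(N-1)$ and $\kappa\ge m/\sqrt\lambda$, Corollary 1 shows that one unreliable link multiplies the almost-sure convergence exponent by $\Omega(m)$.

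## 5. PROOFS

### 5.1. Proof of Theorem 1

We first transfer the error bound to the weighted norm. We then show that $t$ moves slowly, that $w$ cannot move much faster than $t$, and that slow motion forces the state to be near $Z$. Passing from a damped variable to an undamped one is in the spirit of hypocoercivity [14].

Put $\gamma_t^2=\langle g_t,Bg_t\rangle$, $\gamma_w^2=\langle g_w,Bg_w\rangle$ and $\gamma^2=\gamma_t^2+\gamma_w^2$. Then $\gamma=\|Bg\|_\beta$ and $\gamma\le|g|\le\sqrt b\,\gamma$.

**Lemma 2** *If $V(z)\le r_0^2$, then $V(z)^{1/2}\le(\chi\kappa+2b\eta)\gamma(z)$.*

*Proof.* We spread the residual $g_t$ evenly over the links without changing the $y_i$. Let $t'=t-g_t^\circ$. Let $\omega$ be the minimum-norm solution of

$$\operatorname{div}\omega(i)=\sum_{e\ni i}(t'_e-t_e).$$

It exists because the right sides sum to zero, and it has the form $\omega_e=a_i-a_j$. By (2),

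$$|\omega|^2=\sum_e\langle a_i+a_j-2\bar a,\ t'_e-t_e\rangle\le\sqrt{\eta^2-1}\,|\omega|\,|g_t|.$$

Thus $z'=(t',w')=(t',w+\omega)$ satisfies $|z'-z|\le\eta|g_t|$.

The minimizer in (5) depends only on $\sum_{e\ni i}t_e-\operatorname{div}w(i)$, which is unchanged. Hence $g(z')=(\bar g,g_w)$, where $\bar g=g_t-g_t^\circ$ is constant. Cauchy–Schwarz and the definition of $Q$ give

$$|\bar g|^2=\frac1m\Big|\sum_eg_{t,e}\Big|^2\le U\gamma_t^2,\qquad|g_w|^2\le Q\gamma_w^2.\tag{12}$$

Let $(t^\star,w^\star)$ be the Euclidean projection of $z'$ onto $Z$. The vector $t'-t^\star$ is the orthogonal sum of $\mu^\circ$ and a constant vector. Lemma 1(c) therefore gives

$$\|t'-t^\star\|_\beta\le\sqrt U\,|t'-t^\star|+\sqrt b\,\eta|g_w|.$$

Among link vectors with divergence $v$, the least value of $\|\cdot\|_\beta^2$ is $\langle v,\mathbf L_\beta^\dagger v\rangle$, and the least value of $|\cdot|^2$ is $\langle v,\mathbf L^\dagger v\rangle$. Since $\mathbf L_\beta^\dagger\preceq Q\mathbf L^\dagger$, a divergence-free change of $w^\star$ brings its weighted distance from $w'$ down to at most $\sqrt Q\,|w'-w^\star|$. Adding $\|z-z'\|_\beta\le\sqrt b\,\eta|g_t|$, we obtain

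$$V(z)^{1/2}\le\big(U|t'-t^\star|^2+Q|w'-w^\star|^2\big)^{1/2}+2b\eta\gamma.\tag{13}$$

Finally, $\operatorname{dist}(z',Z)\le(1+\eta)\operatorname{dist}(z,Z)\le r$. By Assumption 2 and (12), the first term in (13) is at most $\sqrt\chi\,\kappa|g(z')|\le\chi\kappa\gamma$. ∎

Now fix $z^0$, let $z^\star\in Z$ attain $V_0=V(z^0)$, and put $D_k=\mathbb E|g^k|^2$. By (7) and (8),

$$\sum_kD_k\le V_0,\qquad\mathbb E\|z^k-z^\star\|_\beta^2\le V_0.\tag{14}$$

The martingale differences $(B-\Xi^l)g^l$ are orthogonal. Consequently,

$$z^k-z^s=-B\sum_{l=s}^{k-1}g^l+\xi^{s,k},\qquad\mathbb E\|\xi^{s,k}\|_\beta^2\le\sum_{l=s}^{k-1}D_l.\tag{15}$$

Let $n=\lceil\chi\kappa+4b\eta\rceil$, so that $4\Gamma\le4b\le n\le\chi\kappa+5b\eta$. Define

$$X(\ell)=\sum_{s\ge0}\mathbb E\|t^{s+\ell}-t^s\|_\beta^2,\qquad Y(\ell)=\sum_{s\ge0}\mathbb E\|w^{s+\ell}-w^s\|_\beta^2.$$

Both are at most $\ell^2V_0$, because $\mathbb E\|z^{k+1}-z^k\|_\beta^2=D_k$.

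**Lemma 3** *For $\ell\le n$, $X(\ell)\le7n^2V_0/\Gamma$.*

*Proof.* Let $\Pi u$ be the constant link vector with value $S_2^{-1}\sum_e\beta_e^{-2}u_e$. Cauchy–Schwarz gives

$$\|\Pi Bu\|_\beta^2\le|u|^2/\Gamma,\qquad\text{and hence}\qquad\|\Pi u\|_\beta^2\le b\|u\|_\beta^2/\Gamma.$$

Since $t-\Pi t=t^\circ-\Pi t^\circ$, Lemma 1(c) gives $\|t-\Pi t\|_\beta\le2b\eta|g|/\sqrt\Gamma$. Applying $\Pi$ to the $t$ part of (15), we obtain

$$\sqrt\Gamma\,\|t^{s+\ell}-t^s\|_\beta\le\sum_{l=s}^{s+\ell-1}|g^l|+\sqrt b\,\|\xi^{s,s+\ell}\|_\beta+2b\eta\big(|g^s|+|g^{s+\ell}|\big).$$

Use the triangle inequality for the norm $(\sum_s\mathbb E(\cdot)^2)^{1/2}$, together with (14) and (15). This gives

$$\sqrt{\Gamma X(\ell)}\le(\ell+\sqrt{b\ell}+4b\eta)\sqrt{V_0}\le\tfrac52n\sqrt{V_0}.\qquad∎$$

**Lemma 4** *For $\ell\ge1$, $Y(\ell)\le2X(\ell-1)+13\ell V_0$.*

*Proof.* Normalize $H(z^\star)=0$ and write $H_k=H(z^k)$. For $s\le k$, concavity and then convexity give

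$$\langle g_w^k,w^k-w^s\rangle\ge H(t^k,w^s)-H_k\ge H_s-H_k+\langle g_t^s,t^k-t^s\rangle.$$

Insert this into the $w$ part of (7), with $a=w^s$:

$$\mathbb E\|w^{k+1}-w^s\|_\beta^2-\mathbb E\|w^k-w^s\|_\beta^2\le D_k+2\mathbb E(H_k-H_s)+2\mathbb E\langle g_t^s,t^s-t^k\rangle.$$

Sum over $s\le k<s+\ell$ and then over $s\ge0$. The left side gives $Y(\ell)$. The first term on the right contributes at most $\ell V_0$.

For the second term, $z^\star$ is a saddle point of $H$, so

$$-\langle g_w^k,w^k-w^\star\rangle\le H_k\le\langle g_t^k,t^k-t^\star\rangle.$$

Thus $|\mathbb EH_k|\le\sqrt{D_kV_0}\to0$. For each lag $j=k-s$, the sum over $s$ telescopes to

$$-2\sum_{s<j}\mathbb EH_s\le2\sum_{s<j}\mathbb E\langle g_w^s,w^s-w^\star\rangle\le2V_0,$$

where we used (7) and (14). The second term therefore contributes at most $2\ell V_0$.

The third term is absolutely summable by Cauchy–Schwarz, so we may group it by $k$. Put $k_0=\max\{0,k-\ell+1\}$ and $\Delta=t^k-t^{k_0}$, and let $\xi$ be the $t$ part of $\xi^{k_0,k}$. Write $t^s-t^k=(t^s-t^{k_0})-\Delta$. Apply (7) to the first part and (15) to the second:

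$$\begin{aligned}2\sum_{s=k_0}^{k-1}\mathbb E\langle g_t^s,t^s-t^k\rangle&=\sum_{s=k_0}^{k-1}\mathbb E|g_t^s|^2-\mathbb E\|\Delta\|_\beta^2+2\mathbb E\langle\Delta-\xi,\Delta\rangle_\beta\\&\le2\sum_{s=k_0}^{k-1}D_s+2\mathbb E\|\Delta\|_\beta^2.\end{aligned}$$

For $k<\ell-1$, (14) gives $\mathbb E\|\Delta\|_\beta^2\le4V_0$. Summing over $k$, the third term contributes at most $2\ell V_0+2X(\ell-1)+8\ell V_0$. ∎

Since $n\le n^2/(4\Gamma)$, Lemmas 3 and 4 give

$$X(\ell)+Y(\ell)\le25n^2V_0/\Gamma\qquad(\ell\le n).\tag{16}$$

We next compare the trajectory with a resolvent, adapting a classical argument for contraction semigroups [15]. The map $Bg$ is continuous and monotone for $\langle\cdot,\cdot\rangle_\beta$. By Minty's theorem, there is a unique $\tilde z^s$ such that

$$\delta^s:=z^s-\tilde z^s=nBg(\tilde z^s).$$

The map $z^s\mapsto\tilde z^s$ is nonexpansive in the weighted norm and fixes $Z$, so $V(\tilde z^s)\le V(z^s)$. If $V(z^s)\le r_0^2$, Lemma 2 gives $V(\tilde z^s)^{1/2}\le n\gamma(\tilde z^s)=\|\delta^s\|_\beta$, and therefore

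$$V(z^s)\le4\|\delta^s\|_\beta^2.\tag{17}$$

By monotonicity,

$$\langle g^k,z^k-\tilde z^s\rangle\ge\tfrac1n\langle\delta^s,\ z^k-z^s+\delta^s\rangle_\beta.$$

Sum (7) with $a=\tilde z^s$ over $s\le k<s+n$. Drop the final squared norm and use $-2\langle\delta,u\rangle_\beta\le\frac12\|\delta\|_\beta^2+2\|u\|_\beta^2$. The result is

$$\mathbb E\|\delta^s\|_\beta^2\le\frac4n\sum_{\ell<n}\mathbb E\|z^{s+\ell}-z^s\|_\beta^2+2\sum_{k=s}^{s+n-1}D_k.$$

By (14) and (16), $\sum_s\mathbb E\|\delta^s\|_\beta^2\le101n^2V_0/\Gamma$.

The process $W_k=V(z^k)\mathbf 1_{\{k<\tau\}}$ is a nonnegative supermartingale. Hence (17) yields

$$K\,\mathbb EW_K\le\sum_k\mathbb EW_k\le404n^2V_0/\Gamma\le KV_0/2.$$

This holds for every initial state, so the Markov property gives the first bound in (9). The second is the maximal inequality for the supermartingale $V(z^k)$.

Finally, $\|z^k-z^\star\|_\beta^2$ is a nonnegative supermartingale, and $\sum_k|g^k|^2<\infty$ almost surely. Almost surely, then, the iterates are bounded and all their cluster points lie in $Z$. Thus $V(z^k)\to0$.

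For $1<a<2^{1/K}$, (9) gives $\sum_ka^kW_k<\infty$ almost surely. The same holds for the process restarted at any deterministic time. Almost surely one of these restarted processes never leaves $\{V\le r_0^2\}$. Letting $a\uparrow2^{1/K}$ along a sequence proves the almost-sure rate. ∎

### 5.2. Proof of Theorem 2

Translate the state so that $0\in Z$. Then $g(z)=Gz$ for a matrix $G$, and $Z=\ker G$. Each $f_i$ is a linear function plus the indicator of $\ker\mathbf E_i^T$. Hence $\langle\Delta v_i,\Delta y_i\rangle=0$ in (6).

Let $J(t,w)=(t,-w)$. By Lemma 1(b), $JG$ is symmetric, and we may take $H(z)=\frac12\langle z,JGz\rangle$. Therefore

$$G+G^T=2G^TG,\qquad G^T=JGJ.\tag{18}$$

It follows that $I-2G$ is orthogonal, $G$ is normal, and $G^TG$ commutes with $J$. The smallest nonzero eigenvalue of $G^TG$ is $\kappa^{-2}$; call its eigenspace $\mathcal S$. The spaces $\mathcal S$, $Z$ and $Z^\perp$ are invariant under $G$, $G^T$ and $J$.

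Let $\mathcal H=BZ^\perp$, the weighted orthogonal complement of $Z$, and let $P$ be the weighted orthogonal projection onto it. Then $V(z)=\|Pz\|_\beta^2$. Also $\mathbb Ez^k=A^kz^0$ with $A=I-BG$, and $A$ maps $\mathcal H$ into itself.

**Part (a).** Here $|g|^2\ge\beta_0V/\kappa^2$, so (8) gives $1-\rho\ge\beta_0\kappa^{-2}$. By (18), $A^TA=I-\beta_0(2-\beta_0)G^TG$. Starting in $\mathcal S$ and using Jensen's inequality gives $1-\rho\le\beta_0(2-\beta_0)\kappa^{-2}$. The bounds coincide at $\beta_0=1$. In particular, $\mathsf{gain}=\kappa^2(1-\rho)$ for every $\beta$.

**Lower bound in (b).** We first sharpen Lemma 2. On $Z^\perp$, (18) gives $G^{-1}+JG^{-1}J=2I$. The diagonal blocks of $G^{-1}$ are thus identities, and the other two blocks have norm at most $\kappa$. In (13) we consequently have

$$|t'-t^\star|\le\kappa|g_w|+|\bar g|,\qquad|w'-w^\star|\le\kappa|\bar g|+|g_w|.$$

Together with (12), this gives

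$$V(z)^{1/2}\le(\sqrt{UQ}\,\kappa+3b\eta)\gamma(z).\tag{19}$$

The projected state obeys $Pz^{k+1}=P(I-\Xi^kG)Pz^k$. Its second moment therefore evolves by a linear map that preserves the positive semidefinite cone and has spectral radius $\rho$. A linear map preserving a proper cone has an eigenvector in that cone for its spectral radius [16]. Choose a random $z^0\in\mathcal H$, independent of the failures, whose second moment is this eigenvector, scaled so that $\mathbb EV(z^0)=1$.

By the Markov property, a time shift by one step multiplies the expectation of any quadratic form in $(Pz^0,\dots,Pz^\ell)$ by $\rho$. In particular, $D_k=\rho^kD_0$, and (8) gives $D_0\le1-\rho$.

It suffices to consider sequences of instances with $\kappa\to\infty$ and $1-\rho=\mathcal O(\kappa^{-2})$. Put $\ell=\lfloor\sqrt\kappa\rfloor$ and

$$\hat z=\frac1\ell\sum_{k<\ell}z^k,\qquad\hat g=G\hat z,\qquad v=\frac{z^\ell-z^0}\ell.$$

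Then $\mathbb E|\hat g|^2\le D_0$. In root mean square,

$$\hat z-z^0=o(1),\qquad v=-B\hat g+o(1/\kappa),\qquad Gv=o(1/\kappa).\tag{20}$$

The first estimate holds because each step has size $\mathcal O(1/\kappa)$. The second follows from (15), and the third from $Gv=(g^\ell-g^0)/\ell$. Below, $\gamma_t,\gamma_w,\gamma$ are evaluated at $\hat z$.

Lemma 1(c), applied to $v$, shows with (20) that $B\hat g_t$ is a constant vector up to $o(1/\kappa)$. Every constant $u$ satisfies $|B^{-1}u|^2=\Gamma\|u\|_\beta^2$. Hence

$$\mathbb E|\hat g_t|^2=\Gamma\,\mathbb E\gamma_t^2+o(\kappa^{-2}).\tag{21}$$

The time shift of $\hat z$ is $\hat z+v$, and $H(z)=H(Pz)$. Therefore

$$\mathbb E[H(\hat z+v)-H(\hat z)]=(\rho-1)\mathbb EH(\hat z)=\mathcal O(\kappa^{-3}).$$

The left side equals $\mathbb E\langle J\hat g,v\rangle+\frac12\mathbb E\langle v,JGv\rangle$. By (20), it follows that

$$\mathbb E\gamma_w^2=\mathbb E\gamma_t^2+o(\kappa^{-2}).\tag{22}$$

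Combining (21), (22) and $|\hat g_w|\ge\gamma_w$, we find

$$1-\rho\ge\mathbb E|\hat g|^2\ge\frac{\Gamma+1}2\,\mathbb E\gamma^2-o(\kappa^{-2}).$$

Since $\mathbb EV(\hat z)=1+o(1)$, (19) gives $\mathbb E\gamma^2\ge(1-o(1))/(UQ\kappa^2)$. This proves the lower bound in (10).

For (11), we have $\mathbf L_\beta\succeq(1-R_e)\mathbf L$, so Foster's identity gives $1/Q\ge(m-N+1)/m$. Also $\Gamma/U=mS_2/S_1^2\ge mb^2/(m+b)^2$, with $b=1/\beta_e$.

**Upper bound in (b).** The map $BG$ is invertible on $\mathcal H$. Call its inverse $F$, so that $A=I-F^{-1}$ there. From now on, operator norms and adjoints refer to the weighted inner product. By (18),

$$\langle u,Fu\rangle_\beta=|B^{-1}u|^2\qquad(u\in\mathcal H).$$

Thus $F=F_++F_-$, where $F_-$ is skew-adjoint and $F_+$ is self-adjoint with spectrum in $[1,b]$. We claim that

$$\|F\|=\sup_{z\notin Z}\frac{V(z)^{1/2}}{\gamma(z)}\ge\max\big\{\kappa,\ \sqrt{b/m}\,(\kappa-3m)\big\}.\tag{23}$$

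The first lower bound follows from $V\ge\operatorname{dist}^2$ and $\gamma\le|g|$.

For the second, assume $\kappa>3m$. On $\mathcal S$, the map $(G-G^T)/2$ anticommutes with $J$ and has square $-(\kappa^{-2}-\kappa^{-4})I\ne0$. It therefore exchanges the $t$ and $w$ parts of $\mathcal S$ bijectively, so $\mathcal S$ contains a vector $z=(t,0)$ with $|t|=1$ and $|g|=1/\kappa$.

For an endpoint $i$ of $e$, we have $|t_e-y_i|\le\sqrt2\,|g_e|$. Summing along a chain of distinct links gives $|t_e-t_{e'}|\le3\sqrt m/\kappa$ for all $e,e'$. For any $(t^\star,w^\star)\in Z$, the vector $t^\star$ is constant and orthogonal to $t$. Some link therefore has $|t_e-t_e^\star|\ge1/\sqrt m$, and every link has

$$|t_e-t_e^\star|\ge(1-3m/\kappa)/\sqrt m.$$

Applying this to the least reliable link, with $\gamma\le1/\kappa$, proves (23).

Now let $\kappa\to\infty$. The operator $F/\|F\|$ has norm one, acts in bounded dimension, and is within $b/\kappa$ of a skew-adjoint operator. By compactness and continuity of eigenvalues, its spectral radius tends to one. Hence $F$ has an eigenvalue $\nu$ with $|\nu|^2\ge(1-o(1))b\kappa^2/m$ and $\operatorname{Re}\nu\le b$. Jensen's inequality gives

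$$1-\rho\le1-|1-1/\nu|^2=\frac{2\operatorname{Re}\nu-1}{|\nu|^2}\le\frac{2m+o(1)}{\kappa^2}.$$

**Part (c).** The map $A$ is nonexpansive, since $\|Az\|_\beta^2=\|z\|_\beta^2-2|g|^2+\gamma^2$. By Jensen's inequality, $\|A^{T(\beta)}\|\le1/\sqrt2$ on $\mathcal H$, and hence on its complexification.

Suppose that $z\ne0$, $|\zeta|=1$ and $\|Az-\zeta z\|_\beta\le\varepsilon\|z\|_\beta$. Then $\|A^kz\|_\beta\ge(1-k\varepsilon)\|z\|_\beta$, so $T(\beta)\ge1/(4\varepsilon)$. Taking $\zeta=1$ and a vector attaining the supremum in (23) gives

$$T(\beta)\ge\|F\|/4\ge\kappa/4.\tag{24}$$

This proves (c) if $\kappa\le6m$. Otherwise (23) gives $\|F\|^2\ge b\kappa^2/(4m)$, and there are two cases.

If $\|F\|\le2b$, then (24) gives $T(\beta)\ge\|F\|^2/(8b)\ge\kappa^2/(32m)$.

If $\|F\|>2b$, then $\theta=\|F_-\|\ge\|F\|/2$. Choose a complex $u$ with $\|u\|_\beta=1$ and $F_-u=\mathrm i\theta u$. Put $z=Fu$, $\nu=\frac12+\mathrm i\theta$ and $\zeta=1-1/\nu$. Then $|\zeta|=1$, $\|z\|_\beta\ge\theta$, and

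$$Az-\zeta z=\nu^{-1}\big(F_+-\tfrac12I\big)u.$$

We may therefore take $\varepsilon=b/\theta^2$, which gives $T(\beta)\ge\|F\|^2/(16b)\ge\kappa^2/(64m)$. ∎

## 6. CONCLUSIONS

A perfectly reliable network need not be the best one for DC-ADMM. Under a local error bound with a large constant, and on any connected graph with $m\ge2(N-1)$ links, one rarely active link improves the local iteration bound by a factor of order $m$. On such graphs the improvement is real for every sufficiently ill-conditioned linear system, and likewise for linear programs with unique primal and dual solutions. For linear systems, no failure probabilities improve the halving time by more than order $m$. The exact constant in the optimal asymptotic gain, which lies between $(m-N+1)/2$ and $2m$, remains open.

## 7. REFERENCES

[1] T.-H. Chang, M. Hong, and X. Wang, "Multi-agent distributed optimization via inexact consensus ADMM," *IEEE Trans. Signal Process.*, vol. 63, no. 2, 2015.

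[2] T.-H. Chang, "A randomized dual consensus ADMM method for multi-agent distributed optimization," in *Proc. IEEE ICASSP*, 2015. See also arXiv:1409.3307.

[3] E. Wei and A. Ozdaglar, "On the $O(1/k)$ convergence of asynchronous distributed alternating direction method of multipliers," arXiv:1307.8254.

[4] F. Iutzeler, P. Bianchi, P. Ciblat, and W. Hachem, "Asynchronous distributed optimization using a randomized alternating direction method of multipliers," in *Proc. IEEE CDC*, 2013.

[5] P. L. Combettes and J.-C. Pesquet, "Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping," *SIAM J. Optim.*, vol. 25, 2015.

[6] N. Bastianello, R. Carli, L. Schenato, and M. Todescato, "Asynchronous distributed optimization over lossy networks via relaxed ADMM: Stability and linear convergence," arXiv:1901.09252.

[7] P. Latafat, N. M. Freris, and P. Patrinos, "A new randomized block-coordinate primal-dual proximal algorithm for distributed optimization," arXiv:1706.02882.

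[8] H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan, and X. Wang, "The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle," *J. Approx. Theory*, vol. 185, 2014.

[9] D. Applegate, O. Hinder, H. Lu, and M. Lubin, "Faster first-order primal-dual methods for linear programming using restarts and sharpness," arXiv:2105.12715.

[10] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge University Press, 2016.

[11] S. M. Robinson, "Some continuity properties of polyhedral multifunctions," *Math. Programming Study*, vol. 14, 1981.

[12] J. Perolat et al., "From Poincaré recurrence to convergence in imperfect information games: Finding equilibrium via regularization," in *Proc. ICML*, 2021.

[13] D. Boley, "Local linear convergence of the alternating direction method of multipliers on quadratic or linear programs," *SIAM J. Optim.*, vol. 23, 2013.

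[14] C. Villani, "Hypocoercivity," *Mem. Amer. Math. Soc.*, vol. 202, 2009.

[15] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[16] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.
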